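# Distribution-Free Label Efficient Learning from Multi-class Output Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Dick and Mansour showed that a consistent linear output code, together with a regular data density, allows learning from few labels. We ask what the code achieves alone, when the distribution is arbitrary and the learner starts from one example of each class. For every code the label complexity is $0$, $\Theta(\log\frac1\epsilon)$ or $\Theta(\frac1\epsilon)$, according to whether two classes can never touch, can touch only at a point, or can touch along a segment. For $L$ classes in $\mathbb R^d$ there is a sharp threshold at $L=2d$. If $L\le(2-c)d$, every code of subexponential length requires $\Omega(d/\epsilon)$ labels. If $L>2d$, then for almost every realizable code of sufficiently large polynomial length, $O(L\log\frac1\epsilon)$ labels suffice under every distribution. The algorithm runs in polynomial time and does not know the code. If such a code also has relative Hamming distance at least $(d+1)/L$, one example per class determines the label of every point.

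## 1 Introduction

**Motivation:** Label queries do little for learning a single linear separator in the worst case. Even in the plane, some distributions force every active learner to request $\Omega(1/\epsilon)$ labels (Dasgupta, 2004). A multi-class problem solved by a linear output code involves many separators, all of which must respect the same classes. Balcan, Dick and Mansour (2015) showed that this structure can save labels. Their guarantees also need a density that has thick level sets or is bounded above and below, and they use a number of unlabeled examples exponential in the dimension. It is natural to ask how much of the saving is due to the code.

**Overview:** We keep the code and drop every assumption on the distribution. The learner receives one arbitrary example of each class, called its *seed*, and may query the labels of unlabeled samples. One might expect the lower bound for one separator to carry over. However, that bound rests on the freedom to tilt the boundary between two classes. In an output code, all the separators that distinguish these classes must tilt together, while each continues to treat the other classes correctly. With enough classes this is typically impossible.

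**Our results:** An output code for $L$ classes is a matrix $C\in\{\pm1\}^{L\times m}$. Its rows are the codewords of the classes, and each column is a binary task to be solved by a linear separator. We first treat a fixed code, and then study how the answer depends on the number of classes.

**Arbitrary output codes:** The *contact dimension* $\kappa$ of a code is the largest dimension in which two classes can touch, over all choices of separators. If $\kappa=-1$, the seeds determine every label. If $\kappa=0$, the label complexity is logarithmic in $1/\epsilon$. If $\kappa\ge1$, it is $\kappa/\epsilon$ up to a factor depending only on $L$, and passive learning attains this (Theorem 1).

**Fewer than $2d$ classes:** If $L\le 2d-c\sqrt{d\log(md)}$ for a suitable constant $c$, every code is in the last case, however large its Hamming distance (Theorem 2).

**More than $2d$ classes:** Our main result is that the situation reverses once $L>2d$. For $m\ge c\,d^2L^3\ln L$, all but an exponentially small fraction of the codes realizable in $\mathbb R^d$ can be learned from $O(L\log\frac1\epsilon)$ labels and $O(L/\epsilon)$ unlabeled examples (Lemma 5 and Theorem 3). This holds for all separators, seeds and distributions. One polynomial time algorithm works for all these codes, and it tolerates a small number of wrong bits in each predicted codeword. For some of these codes the label bound is optimal.

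**Error correcting output codes:** If one of these codes has Hamming distance at least $(d+1)m/L$, a nearest-seed rule has zero error, with no queries and no unlabeled data (Theorem 4). The factor $d+1$ cannot be replaced by $d-2$. We also construct codes of length $\mathrm{poly}(d)$, with as many as $e^{o(d)}$ classes, for which the seeds determine every label.

## 2 Related Work

Error correcting output codes are due to Dietterich and Bakiri (1995), and Daniely et al. (2012) analyze their supervised sample complexity. Papageorgiou et al. (2026) study random codes for Gaussian class centers. The value $L\approx2d$ appears there as the point where random bipartitions stop being separable, which is Cover's (1965) capacity. That threshold concerns the construction of codes, while ours concerns label queries.

The closest work is that of Balcan, Dick and Mansour (2015). Their results cover short codes and need no seeds, but they restrict the density and depend on scale parameters. Our positive results require more of the code and nothing of the distribution.

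Uniform exponential savings for linear separators are known under log-concavity (Balcan and Long, 2013). They are also known under a margin, using comparison queries (Kane et al., 2017) or queries that search a set for a member of a class (Bressan et al., 2022), and when the normal vector comes from a small known set (Black et al., 2025). We use ordinary label queries and none of these conditions. Hanneke and Yang (2015) showed that the star number of a binary class decides between logarithmic and essentially linear label complexity. Theorem 1 is in that spirit, and identifies the geometric condition that decides the matter for output codes.

We borrow several tools. Algorithm 1 is a version of the selective sampler of Cohn et al. (1994), with a leave-one-out analysis like that of Kane et al. (2017). Voting over shattered sets appears, for a different purpose, in Hanneke (2012). The embedding in Theorem 2 is the sign rank argument of Alon, Frankl and Rödl (1985), and we count point configurations as in Goodman and Pollack (1986). Measuring distance by the number of separating hyperplanes spanned by data points goes back to the interdirections of Randles (1989). Lemma 7 is a robust form of the fact that inseparability graphs of uniform oriented matroids have degree at most two outside degenerate cases (Roudneff, 1989; Cordovil and Duchet, 1990).

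## 3 Preliminaries

A *code* is a matrix $C\in\{\pm1\}^{L\times m}$ with $L\ge2$ distinct rows. We write $J(a,b)$ for the set of columns where rows $a$ and $b$ differ. Affine functions $h_1,\dots,h_m$ on $\mathbb R^d$ *realize* a sign matrix $C$ if each set
$$K_a=\{x: C_{aj}h_j(x)>0\text{ for all }j\}$$
is nonempty. The closure $\overline K_a$ is then given by the corresponding weak inequalities.

A learning problem consists of a set $K\subset\mathbb R^d$, a labeling $f^*:K\to[L]$, a distribution $P$ on $K$, and seeds $s_1,\dots,s_L\in K$ with $f^*(s_a)=a$. The learner sees the seeds and an i.i.d. sample from $P$, queries labels of sample points, and outputs a classifier $\hat f$. Its error is $\Pr_{x\sim P}(\hat f(x)\ne f^*(x))$. We bound the expected error and the expected number of queries, not counting the seeds. If each class has mass at least $\gamma$, seeds can be collected from at most $(1+\ln L)/\gamma$ labeled samples in expectation.

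A *separable dichotomy* of a list of points is a vector of nonzero signs taken on them by an affine function. Let $\Phi_d(n)=\sum_{k\le d}\binom nk$. We use two classical facts.

- (Cover, 1965.) Any $L$ points of $\mathbb R^d$ have at most $2\Phi_d(L-1)$ separable dichotomies, with equality in general position. At most $2\Phi_{d-1}(L-1)$ of them come from functions vanishing at a given point.
- (Pajor, 1985.) A family $F\subset\{\pm1\}^n$ shatters at least $|F|$ subsets of $[n]$.

**Lemma 1.** *Suppose a convex set $V$ of affine functions shatters $x_1,\dots,x_k$, meaning that it takes all $2^k$ patterns of nonzero signs on them. Then the points are affinely independent, and some $g\in V$ vanishes on all of them. In particular, $k\le d$ if $0\notin V$.*

*Proof.* The convex set $W=\{(g(x_i))_i:g\in V\}$ meets every open orthant. So no $\lambda\neq0$ satisfies $\lambda^\top w\ge0$ on all of $W$. An affine dependence would give such a $\lambda$, and so would $0\notin W$, by separation. Finally, only the zero function vanishes on $d+1$ affinely independent points. ∎

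## 4 Arbitrary Output Codes

We begin with a known code and assume only that it is consistent.

**Assumption 1.** *For some realization of $C$ in $\mathbb R^d$, we have $K=\bigcup_aK_a$ and $f^*=a$ on $K_a$.*

Let $\Lambda_C(\epsilon)$ be the minimax expected number of queries needed to guarantee expected error at most $\epsilon$ on all problems satisfying Assumption 1.

**Definition 1.** *The contact dimension $\kappa$ of $C$ in $\mathbb R^d$ is the maximum of $\dim(\overline K_a\cap\overline K_b)$ over all realizations and all $a\ne b$, where $\dim\emptyset=-1$.*

Given the seeds, the possible choices of $h_j$ form the convex cone
$$Q_j=\{g: C_{aj}\,g(s_a)>0\text{ for all }a\},$$
and choices for different columns are independent. Call a labeled set *feasible* if some realization agrees with both it and the seeds. The contact dimension limits how ambiguous a set of points can be.

**Lemma 2.** *Suppose that labeling all of $x_1,\dots,x_k$ by $a$ is feasible, and that for some $b\neq a$ the cone $Q_j$ shatters these points for every $j\in J(a,b)$. Then $k\le\kappa+1$.*

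*Proof.* Take a realization that agrees with the seeds and puts the points in $K_a$. For $j\in J(a,b)$, use Lemma 1 to replace $h_j$ by a member of $Q_j$ vanishing on the points. In the new realization, $\overline K_a\cap\overline K_b$ contains $k$ affinely independent points. ∎

Both of our active learners eliminate labels using two tests. The first, $\mathrm{Adm}(x,b)$, asks whether label $b$ is admissible for $x$. The second, $\mathrm{Comp}(x,b;y,a)$, asks whether it is compatible with $y$ having a different label $a$. For a labeled set $Z$, define
$$\mathrm{list}_Z(x)=\{b:\ \mathrm{Adm}(x,b)\text{ passes, and }\mathrm{Comp}(x,b;y,a)\text{ passes for all }(y,a)\in Z\text{ with }a\ne b\}.$$

> **Input:** Sample $x_1,\dots,x_n$, tests Adm and Comp.
> 1. Set $Z=\emptyset$.
> 2. For $t=1,\dots,n$: if $\mathrm{list}_Z(x_t)$ has exactly one element, take it as the label of $x_t$, and otherwise query the label. Add $x_t$ and its label to $Z$.
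> 3. Output $\hat f(x)=$ the first element of $\mathrm{list}_Z(x)$, or $1$ if the list is empty.
>
> **Algorithm 1:** Label elimination.

The tests are *sound* if true labels always pass. They have *width* $w$ if, in every finite sequence from $K$, at most $w$ terms keep a wrong label on their list when $Z$ consists of the other terms with their true labels.

**Lemma 3.** *With sound tests of width $w\le n$, Algorithm 1 has expected error at most $w/(n+1)$ and makes at most $w(1+\ln\frac nw)$ queries in expectation.*

*Proof.* By soundness, every label in $Z$ is correct. By exchangeability of $x_1,\dots,x_t$, the list of $x_t$ contains a wrong label with probability at most $\min(1,w/t)$. Sum over $t\le n$ to bound the queries, and take $t=n+1$ to bound the error. ∎

Our lower bounds come from two standard search problems. The proof is in Appendix A.

**Lemma 4.** *Let $\epsilon\le1/64$ and $N=\lfloor1/(8\epsilon)\rfloor$. Fix seeds and $k$ disjoint blocks of $N$ ordered points, each block with a designated first and second class.*

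1. *Suppose that for every $\theta\in[N]^k$ it is feasible to give the first $\theta_l$ points of each block $l$ its first class and the rest its second. Then $\Lambda_C(\epsilon)=\Omega(k\log\frac1\epsilon)$.*
2. *Suppose the same holds when only the $\theta_l$-th point receives the first class. Then $\Lambda_C(\epsilon)=\Omega(k/\epsilon)$.*

**Theorem 1.** *Let $C$ be a code realizable in $\mathbb R^d$ with contact dimension $\kappa$, and let $\epsilon\le1/64$.*

1. *If $\kappa=-1$, the seeds determine the label of every point of $K$, so $\Lambda_C(\epsilon)=0$.*
2. *If $\kappa=0$, then $\Omega(\log\frac1\epsilon)\le\Lambda_C(\epsilon)\le(L+d)^{O(d^2)}\log\frac1\epsilon$.*
3. *If $\kappa\ge1$, then $\Omega(\kappa/\epsilon)\le\Lambda_C(\epsilon)\le L^2\kappa/\epsilon$, and a passive learner attains the upper bound.*

*Proof.* If two labels are feasible for a point, Lemma 2 with $k=1$ gives $\kappa\ge0$. This proves part 1. The feasible label can be found by linear programming.

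*Upper bound for $\kappa=0$.* Let $\mathrm{Adm}(x,b)$ test the feasibility of $\{(x,b)\}$, and let $\mathrm{Comp}(x,b;y,a)$ test that of $\{(x,b),(y,a)\}$. These tests are sound.

Let $S$ consist of the seeds, the origin and the standard basis vectors. It spans $M\le(L+d+1)^d$ hyperplanes. The *type* of a point is its vector of signs with respect to these hyperplanes, and there are at most $(2M+1)^d$ types. We claim that two terms $x,y$ of the same type and class $a$ cannot both keep the same wrong label $b$. This gives width $L^2(2M+1)^d$, and Lemma 3 then gives the bound.

Suppose they do. Fix $j\in J(a,b)$, say with $C_{aj}=1$. On $(x,y)$, the cone $Q_j$ takes the pattern $(+,+)$ because of the true labels, and $(-,+)$ and $(+,-)$ because the tests pass. Choose $g\in Q_j$ with $g(x)<0$. Consider the functions that are nonnegative at the points of $S$ where $g\ge0$ and nonpositive at the others. They form a pointed polyhedral cone containing $g$, so some extreme ray $e$ has $e(x)<0$. The zero set of $e$ is a hyperplane spanned by $S$, so $e(y)<0$ too. For large $\lambda$, the function $g+\lambda e\in Q_j$ takes the pattern $(-,-)$. Thus $Q_j$ shatters $x,y$ for every $j\in J(a,b)$, contradicting Lemma 2.

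*Upper bound for $\kappa\ge1$.* Fix $a\ne b$. Each realization that agrees with the seeds defines a partial binary concept on $K_a\cup K_b$. By Lemma 2, this class has VC dimension at most $\kappa+1$. For a partial class of VC dimension $v$, the one-inclusion predictor makes at most $v$ leave-one-out mistakes on any realizable sequence (Haussler et al., 1994; Alon et al., 2021).

Query all $n$ sample points and train this predictor for each pair on the points of those two classes. Output a class that wins all its comparisons, if there is one. By exchangeability, the expected error is at most $\binom L2(\kappa+1)/(n+1)\le L^2\kappa/(n+1)$.

*Lower bounds.* Take a realization in which $G=\overline K_a\cap\overline K_b$ has dimension $\kappa\ge0$, take any seeds, and write $J=J(a,b)$. Negating columns along with their functions, assume $C_{aj}=1$ for all $j$. On $G$ we have $h_j=0$ for $j\in J$ and $h_j\ge0$ for $j\notin J$. Add a small constant to the latter functions, making them positive on $G$ without changing their signs at the seeds.

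Each $h_j$ with $j\in J$ increases along $v=s_a-s_b$, so we may rescale it to satisfy $h_j(x+tv)=h_j(x)+t$. Fix $o\in G$ and a basis $v_1,\dots,v_\kappa$ of the directions of $G$. Since $v$ is outside their span, there are affine functions $u_i$ with $u_i(o+\sum_lc_lv_l+tv)=c_i$. For $\rho>0$, define
$$x(z)=o+\rho\sum_{i=1}^\kappa z^iv_i+\rho^2z^{\kappa+1}v .$$
Given a monic polynomial $q(z)=z^{\kappa+1}+\sum_{i=0}^\kappa q_iz^i$, replace each $h_j$ with $j\in J$ by
$$h_j+\rho^2q_0+\rho\sum_{i=1}^\kappa q_iu_i .$$
This function equals $\rho^2q(z)$ at $x(z)$. For finitely many $z$ and $q$, a small enough $\rho$ preserves all signs at the seeds and keeps $h_j(x(z))>0$ for $j\notin J$. Then $x(z)$ has class $a$ when $q(z)>0$ and class $b$ when $q(z)<0$.

For $\kappa=0$, use $z\in[N]$ and $q(z)=z-\theta-\frac12$ in part 1 of Lemma 4. For $\kappa\ge1$, let $k=\lfloor(\kappa+1)/2\rfloor$ and split $[kN]$ into $k$ blocks. Given one $z_l$ from each block, let $q(z)=\prod_l((z-z_l)^2-\frac14)$, multiplied by $z$ if $\kappa$ is even. On $[kN]$ this polynomial is negative exactly at the $z_l$, so part 2 of Lemma 4 applies. ∎

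The functions $h_j$ with $j\in J(a,b)$ vanish on $\overline K_a\cap\overline K_b$, so they span a space of dimension at most $d-\dim(\overline K_a\cap\overline K_b)$. Hence
$$\kappa\le d-\min_{a\ne b}\operatorname{signrank}\big(C_{J(a,b)}\big),$$
where $C_J$ is the submatrix with columns $J$, and its sign rank is the least rank of a real matrix with those signs. Hamming distance counts the columns that distinguish two classes. Without distributional assumptions, it is their rank that helps.

As an example, take one-vs-all with $L\ge3$ and $d\ge2$. These submatrices have sign rank 2, so $\kappa\le d-2$. The sides of a regular $L$-gon, extended to $\mathbb R^d$, give equality. One-vs-all therefore has logarithmic label complexity in the plane and needs $\Omega(d/\epsilon)$ labels for every $d\ge3$.

## 5 Fewer than $2d$ Classes

A code that can be realized with two dimensions to spare lets its classes touch along a segment. With few classes, every code of moderate length has this much room.

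**Theorem 2.** *Let $d_0=\lfloor L/2+\sqrt{2L\ln(2mL)}\rfloor$ and $d\ge d_0+2$. Every $L\times m$ code is realizable in $\mathbb R^d$ and has $\kappa\ge d-d_0-1$. In particular, if $L\le(2-c)d$ for a fixed $c>0$ and $m=e^{o(d)}$, then $\Lambda_C(\epsilon)=\Omega(d/\epsilon)$ for $\epsilon\le1/64$.*

*Proof.* Order the rows at random. A column with $r$ positive entries is then distributed as $L$ independent signs, each positive with probability $r/L$, conditioned on exactly $r$ being positive. This is the most likely count, so it has probability at least $1/(L+1)$.

For independent signs, the number of sign changes has mean below $L/2$, and each sign affects it by at most 2. By McDiarmid's inequality, it exceeds $L/2+t$ with probability at most $e^{-t^2/(2L)}$. For $t=\sqrt{2L\ln(2mL)}$ we have $m(L+1)e^{-t^2/(2L)}<1$. So in some order of the rows, every column has at most $d_0$ sign changes. Each column is then the sign pattern on $[L]$ of a polynomial of degree at most $d_0$. This gives a realization $h$ in $\mathbb R^{d_0}$, with the $a$-th class containing $(a,a^2,\dots,a^{d_0})$.

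For $(x,z)\in\mathbb R^{d_0}\times\mathbb R^{d-d_0}$, set
$$h_j'(x,z)=h_j(x)+\Big(\frac{C_{1j}+C_{2j}}2-h_j(0)\Big)\sum_lz_l .$$
This is a realization in $\mathbb R^d$. At each point $(0,e_l)$ it takes the values $(C_{1j}+C_{2j})/2$. These $d-d_0$ affinely independent points therefore lie in $\overline K_1\cap\overline K_2$. Now apply Theorem 1. ∎

## 6 More than $2d$ Classes

For the rest of the paper, let $d\ge2$ and $L>2d$, and set
$$\Phi=\Phi_d(L-1),\qquad B=\binom{L-4}{d-1},\qquad\eta=\frac1{400L},\qquad E=2\eta\Phi,\qquad\mu=\frac{\Phi_{d-1}(L-2)}{\Phi}.$$
Since $L>2d$, we have $\Phi\le(d+1)\binom{L-1}d\le2L\binom{L-2}{d-1}\le8LB$. The last step holds because $\frac{L-2}{L-d-1}$ and $\frac{L-3}{L-d-2}$ are both at most 2. Consequently
$$E\le B/25.\tag1$$
Using $\binom{L-2}{k-1}=\frac k{L-1}\binom{L-1}k$ and $\Phi_{d-1}(L-2)\ge B$, we also get
$$\frac1{8L}\le\mu=\frac1{(L-1)\Phi}\sum_{k\le d}k\binom{L-1}k\le\frac d{L-1}.\tag2$$

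A code of polynomial length lists very few of the $2\Phi$ dichotomies available to $L$ points. We will show that for a typical code, any small labeled set that accommodates the columns must accommodate nearly $2\Phi$ dichotomies. This is close to the maximum possible, and it leaves the points very little freedom.

Given points $p_1,\dots,p_L,x,y\in\mathbb R^d$, indices $a,b\in[L]$ and a set $R\subset\{-1,0,1\}^4$, consider the dichotomies of $p_1,\dots,p_L$ induced by affine functions whose signs at $(p_a,p_b,x,y)$ belong to $R$. Let $\mathcal F$ be the collection of all subsets of $\{\pm1\}^L$ obtained in this way.

**Definition 2.** *An $L\times m$ sign matrix is saturated if each $F\in\mathcal F$ contains at most $\big(\frac{|F|}{2\Phi}+\eta\big)m$ of its columns, counted with multiplicity.*

**Lemma 5.** *There is an absolute constant $c$ such that the following hold for $m\ge c\,d^2L^3\ln L$.*

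1. *For any $L$ points in general position, $m$ independent uniformly random separable dichotomies form a saturated code with probability at least $1-e^{-\eta^2m}$.*
2. *At least a $1-e^{-\eta^2m}$ fraction of the $L\times m$ codes realizable in $\mathbb R^d$ are saturated.*
3. *Any two rows of a realizable saturated matrix differ in at least $(\mu-\eta)m>0$ columns.*

*Proof.* We start with part 3. Choose one point in each $K_a$. The columns on which two given rows agree lie in a member of $\mathcal F$ of size at most $2\Phi_d(L-2)=2(1-\mu)\Phi$. The claim follows from saturation and (2).

Next we bound $|\mathcal F|$. Adjoin the origin and the standard basis to $p_1,\dots,p_L,x,y$, obtaining at most $2L$ points that span $\mathbb R^d$. The orientations of their $(d+1)$-tuples determine all sign vectors of affine functions on them (Björner et al., 1999, Chapter 3). These orientations are the signs of at most $M=(2L)^{d+1}$ polynomials of degree at most $d$ in $k=(L+2)d$ variables. By Warren's theorem, in the form allowing zero signs (Alon, 1995), such polynomials have at most $(8edM/k)^k$ sign patterns. Including the choices of $a$, $b$ and $R$, we get $\ln|\mathcal F|=O(d^2L\ln L)$. Choose $c$ so that $|\mathcal F|^2\le e^{\eta^2m}$.

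In part 1, a column lies in $F$ with probability at most $|F|/(2\Phi)$. By Hoeffding's inequality, saturation fails with probability at most $|\mathcal F|e^{-2\eta^2m}$. When it holds, the rows are distinct by part 3.

For part 2, the sets $K_a$ are open, so the columns of any realizable matrix are separable dichotomies of $L$ points in general position. The set of all separable dichotomies of those points belongs to $\mathcal F$. So at most $|\mathcal F|^2e^{-2\eta^2m}(2\Phi)^m$ realizable matrices are unsaturated, while at least $(2\Phi)^m$ matrices are realizable. By part 3, discarding matrices with repeated rows can only increase the saturated fraction. ∎

Like Balcan et al. (2015), we now allow some bits of each predicted codeword to be wrong.

**Assumption 2.** *There are a saturated code $C$ and affine functions $h_1,\dots,h_m$ such that every $x\in K$ satisfies $C_{f^*(x),j}\,h_j(x)>0$ for all but $\beta$ indices $j$, where $\beta\le m/(600L^2)$.*

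Since $L\ge5$, this gives $(L+2)\beta\le\eta m$. The learner knows neither $C$ nor $m$. Its tests use only hyperplanes through the seeds. Write $s_T$ for the seeds indexed by $T$.

- A $d$-set $T\subset[L]\setminus\{a\}$ is *good for* $(x,a)$ if $s_T$ spans a hyperplane with $x$ and $s_a$ strictly on the same side.
- For $a\neq b$, a $(d-1)$-set $U\subset[L]\setminus\{a,b\}$ is *good for* $(x,a;y,b)$ if some affine function vanishes on $s_U$, is positive at $x$ and $s_a$, and is negative at $y$ and $s_b$.

Let $N(x,a)$ and $N(x,a;y,b)$ count the sets that are not good. We call the tests $\mathrm{Adm}(x,a)$ and $\mathrm{Comp}(x,a;y,b)$ *valid* if they pass when the corresponding count is at most $E$ and fail when it exceeds $2E$. The next three lemmas are under Assumption 2.

**Lemma 6.** *If $f^*(x)=a$, then $N(x,a)\le E$. If also $f^*(y)=b\ne a$, then $N(x,a;y,b)\le E$. Thus valid tests are sound.*

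*Proof.* For the first claim, take $y=x$ and $b=a$ in what follows. Let $F\in\mathcal F$ consist of the dichotomies of the seeds induced by functions that give $x$ the sign of $s_a$ and $y$ the sign of $s_b$. Column $j$ lies in $F$ whenever $h_j$ is correct on these $L+2$ points. So $F$ contains at least $(1-\eta)m$ columns, and saturation gives $|F|\ge2(\Phi-E)$.

The family $F$ is closed under negation. Let $F^+$ be the half that is positive at $a$, viewed as a family on $[L]\setminus\{a\}$. Its members are induced by the convex set of functions positive at $x$ and $s_a$. By Lemma 1, it shatters only sets of size at most $d$, and there are exactly $\Phi$ such sets. By Pajor's lemma, it shatters all but at most $E$ of them.

By Lemma 1 again, every shattered $d$-set is good for $(x,a)$. If the $d$-set $U\cup\{b\}$ is shattered, then the functions positive at $x,s_a$ and negative at $y,s_b$ shatter $s_U$. So $U$ is good for $(x,a;y,b)$. ∎

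Call $b\ne a$ a *neighbor* of $a$ if some $x$ of class $a$ has $N(x,b)\le2E$. These are the only wrong labels that a point of class $a$ can keep. Combining this bound with $N(x,a)\le E$ gives the following.

$(\ast)$ *If $b$ is a neighbor of $a$, then for all but at most $3E$ of the $d$-sets $T\subset[L]\setminus\{a,b\}$, the seeds $s_T$ span a hyperplane with $s_a$ and $s_b$ strictly on the same side.*

**Lemma 7.** *Every class has at most two neighbors.*

*Proof.* Suppose $a$ has distinct neighbors $b_1,b_2,b_3$. There are $B$ sets $U$ of size $d-1$ avoiding these four indices. For each ordered pair $p\ne q$, at most $3E$ of them make $U\cup\{b_p\}$ an exception to $(\ast)$ for $a$ and $b_q$. Since $18E<B$ by (1), some $U$ avoids all six kinds of exception. For each $p$, the hyperplane through $s_U$ and $s_{b_p}$ then has the seeds of the other two neighbors strictly on one side, namely the side of $s_a$.

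Let $D_{pq}$ be the determinant with columns $(s_u,1)$ for $u\in U$, followed by $(s_{b_p},1)$ and $(s_{b_q},1)$. We have shown that $D_{12}D_{13}$, $D_{21}D_{23}$ and $D_{31}D_{32}$ are all positive. But $D_{qp}=-D_{pq}$, so their product is $-(D_{12}D_{13}D_{23})^2$, a contradiction. ∎

It remains to show that telling a class from a neighbor is no harder than learning a threshold on a line.

**Lemma 8.** *Valid tests have width $2L$.*

*Proof.* By Lemma 7, it suffices to show that two terms $x,y$ of class $a$ cannot both keep the same wrong label $b$. If they do, then $N(x,b)$, $N(x,a;y,b)$ and $N(y,a;x,b)$ are each at most $2E$. Here we use that negating functions gives $N(x,a;y,b)=N(y,b;x,a)$. By Lemma 6, $N(x,a)$ and $N(y,a)$ are at most $E$.

Fix $l\notin\{a,b\}$. At least $B>8E$ sets of size $d-1$ avoid $a$, $b$ and $l$. So one such $U$ is good for both $(x,a;y,b)$ and $(y,a;x,b)$, while $U\cup\{l\}$ is good for $(x,a)$, $(y,a)$ and $(x,b)$. This gives three affine functions that vanish on $s_U$ and have the following signs.

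| | $s_a$ | $x$ | $y$ | $s_b$ |
|---|---|---|---|---|
| $g_0$ | $+$ | $+$ | $+$ | $+$ |
| $g_1$ | $+$ | $+$ | $-$ | $-$ |
| $g_2$ | $+$ | $-$ | $+$ | $-$ |

The points $s_U$ are affinely independent, so the functions vanishing on them form a two-dimensional space. Hence there is a nontrivial relation $c_0g_0+c_1g_1+c_2g_2=0$, and we may take $c_0\ge0$. At one of the four points, the signs of $(g_1,g_2)$ weakly match those of $(c_1,c_2)$. The combination is strictly positive there, a contradiction. ∎

We can now prove our main result.

**Theorem 3.** *Suppose Assumption 2 holds and $0<\epsilon\le1$. For any distribution and any seeds, Algorithm 1 with $n=\lfloor4L/\epsilon\rfloor$ unlabeled examples can be implemented in polynomial time, without knowledge of $C$, so that it has expected error at most $\epsilon$ and makes at most $2L\ln(2e/\epsilon)+1$ queries in expectation.*

*Proof.* Each test must distinguish a count of at most $E$ from a count above $2E$, among at most $\Phi$ sets, where $E/\Phi=1/(200L)$. Let $\delta=\epsilon/(2n)$. Before seeing the sample, draw $O(L\log(nL/\delta))$ uniformly random sets $T$ for each class, and as many sets $U$ for each pair of classes. A test passes if the count estimated from these sets is at most $3E/2$. Checking whether a set is good takes a linear program, so the running time is polynomial.

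By Chernoff's bound, for any fixed $n+1$ points, all tests involving only these points are valid with probability at least $1-\delta$. This event is symmetric in the points. When it holds, Lemmas 6 and 8 apply to them. So each probability in the proof of Lemma 3, with $w=2L$, increases by at most $\delta$. The expected error is at most $2L/(n+1)+\delta\le\epsilon$, and the expected number of queries is at most $2L(1+\ln\frac2\epsilon)+n\delta$. ∎

The label bound cannot be improved in general, even if $C$ is known and $\beta=0$.

**Proposition 1.** *For $m$ as in Lemma 5, some realizable saturated code has $\Lambda_C(\epsilon)=\Omega(L\log\frac1\epsilon)$ for all $\epsilon\le1/64$.*

*Proof.* Let $\psi(t)=(t,t^2,\dots,t^d)$, and apply part 1 of Lemma 5 to the seeds $\psi(1),\dots,\psi(L)$. Every column has at most $d$ sign changes. Given any $\tau_l\in(l,l+1)$ for $l<L$, realize column $j$ by
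$$h_j(\psi(t))=C_{Lj}\prod_{l:\,C_{lj}\ne C_{l+1,j}}(t-\tau_l).$$
Then $\psi(t)$ has class $l$ on $[l,\tau_l)$ and class $l+1$ on $(\tau_l,l+1]$. Part 1 of Lemma 4 applies with $k=L-1$. ∎

## 7 Error Correcting Output Codes

Theorem 2 shows that Hamming distance alone saves no labels. In a saturated code, however, classes with well separated codewords cannot be neighbors.

**Theorem 4.** *Suppose Assumption 2 holds and the Hamming distance between codewords is at least $(d+1)m/L$. Then, for any seeds, the rule $\hat f(x)=\arg\min_bN(x,b)$ is correct at every $x\in K$. Its value at any $x\in K$ can be computed with failure probability $\delta$ in time polynomial in the input size and $\log\frac1\delta$.*

*Proof.* Suppose $b$ is a neighbor of $a$. Let $F\in\mathcal F$ consist of the separable dichotomies of the seeds that differ at $a$ and $b$. View the half that is positive at $a$ as a family on $[L]\setminus\{a,b\}$. It is induced by the convex set $\{g:g(s_a)>0>g(s_b)\}$. By Lemma 1, it shatters no set larger than $d$, and each shattered $d$-set spans a hyperplane separating $s_a$ from $s_b$. By $(\ast)$ and Pajor's lemma,
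$$|F|/2\le\Phi_{d-1}(L-2)+3E=(\mu+6\eta)\Phi .$$
Every column $j\in J(a,b)$ for which $h_j$ is correct on all seeds lies in $F$. Saturation and (2) now give
$$|J(a,b)|\le(\mu+7\eta)m+L\beta\le\Big(\frac d{L-1}+\frac1{50L}\Big)m<\frac{(d+1)m}L,$$
where the last step uses $\frac d{L-1}\le\frac{d+1/2}L$. This contradicts the distance assumption.

So $N(x,b)>2E$ for every wrong label $b$, while $N(x,f^*(x))\le E$ by Lemma 6. The sampling procedure of Theorem 3 distinguishes these cases. ∎

The distance requirement is nearly exact. If $L\ge3d$, then $\binom{L-1}{k-1}\le\frac12\binom{L-1}k$ for $k\le d$, and (2) gives $\mu\ge(d-1)/(L-1)$. By part 3 of Lemma 5, the code of Proposition 1 has distance at least $(d-2)m/L$. Yet it needs $\Omega(L\log\frac1\epsilon)$ labels.

Our saturated codes have many more columns than rows. When the code is known and consistent, it is enough for a few of its rows to be saturated.

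**Proposition 2.** *Let $C$ be an $L'\times m$ code realizable in $\mathbb R^d$ whose first $L$ rows are saturated. If its Hamming distance exceeds $(\frac d{L-d}+\eta)m$, then $\kappa=-1$.*

*Proof.* If $x\in\overline K_a\cap\overline K_b$, then $h_j(x)=0$ for all $j\in J(a,b)$. Restricted to the first $L$ rows, these columns lie in a member of $\mathcal F$ of size at most $2\Phi_{d-1}(L-1)\le2\Phi\,d/(L-d)$. Saturation gives $|J(a,b)|\le(\frac d{L-d}+\eta)m$, a contradiction. ∎

A random construction, given in Appendix B, produces codes of both kinds.

**Proposition 3.** *Let $d\to\infty$, $L=d^2$, $m=\lceil c\,d^2L^3\ln L\rceil$ and $L\le L'\le e^{o(d)}$. There is an $L'\times m$ code realizable in $\mathbb R^d$ whose first $L$ rows are saturated and whose Hamming distance is at least $(\frac12-o(1))m$.*

For large $d$, these codes satisfy Proposition 2, and for $L'=L$ they meet the requirements of Theorem 4.

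## 8 Conclusion and Discussion

A consistent output code can make learning label efficient with no help from the distribution. The contact dimension says exactly when it does. For codes of sufficiently large polynomial length, this changes from never to almost always as the number of classes crosses a window of width $O(\sqrt{d\log d})$ below $2d$.

The savings require the code to use nearly every dimension. By the lifting in Theorem 2, adding two unconstrained features returns any code to the $\Omega(1/\epsilon)$ regime. In such cases, further assumptions like those of Balcan et al. (2015) are necessary.

Several questions remain. We have not optimized the code length in Lemma 5, and we do not treat label noise. We also do not know whether the factor $(L+d)^{O(d^2)}$ in Theorem 1 can be made polynomial for every code with $\kappa=0$.

## A Appendix for Arbitrary Output Codes

*Proof of Lemma 4.* Let $P$ be uniform on the $kN$ points, and draw $\theta$ uniformly from $[N]^k$. The unlabeled sample is independent of $\theta$, so we regard it as part of the learner's randomness. Let $p_l$ be the probability that $\hat f$ errs somewhere in block $l$. Expected error at most $\epsilon$ implies $\sum_lp_l\le\epsilon kN\le k/8$.

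For part 1, a correct labeling of block $l$ identifies $\theta_l$. By Fano's inequality and the independence of the $\theta_l$, the mutual information between $\theta$ and the answers, given the randomness, is at least
$$\sum_l\big((1-p_l)\log_2N-1\big)\ge\tfrac k2\log_2N,$$
using $N\ge8$. Given the randomness, the possible answer sequences form a binary prefix-free set. Their entropy is therefore at most the expected number of queries.

For part 2, fix the randomness and every coordinate of $\theta$ except $\theta_l$. Consider the reference run in which all queries in block $l$ return the second class. Suppose the actual run makes at most $N/4$ queries in this block and labels it correctly. Then either $\theta_l$ is among the first $N/4$ points that the reference run queries there, or the two runs coincide and $\theta_l$ is the one value identified by their output. This has probability at most $\frac14+\frac1N\le\frac12$.

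So the learner makes more than $N/4$ queries in block $l$ with probability at least $\frac12-p_l$. Summing over blocks gives at least $3kN/32$ queries in expectation. ∎

## B Appendix for Error Correcting Output Codes

*Proof of Proposition 3.* Draw $p_1,\dots,p_{L'}$ independently from $\mathcal N(0,I_d)$. For each separable dichotomy of the first $L$ points, fix an affine function that induces it and vanishes at none of the $L'$ points. Form each column from the signs of one of these functions, chosen uniformly and independently. By Lemma 5, the first $L$ rows are saturated with probability $1-o(1)$.

Fix $a\ne b$ in $[L']$. Let $F$ be the family of dichotomies of the first $L$ points induced by functions positive at $p_a$ and $p_b$. A column can agree on rows $a$ and $b$ only if its dichotomy lies in $F\cup-F$, which has probability at most $|F|/\Phi$. Let $q_{ab}$ be the fraction of $d$-subsets of $[L]\setminus\{a,b\}$ whose hyperplane has $p_a$ and $p_b$ strictly on the same side. Lemma 1 and Pajor's lemma give
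$$|F|\le\Phi_{d-1}(L)+q_{ab}\binom Ld=(q_{ab}+o(1))\Phi,$$
since $L=d^2$.

The hyperplane through $d$ independent Gaussian points contains their mean, which is independent of their differences. It therefore has the form $u^\top x=t$, with $u$ uniform on the sphere and $t\sim\mathcal N(0,1/d)$. Since $\ln L'=o(d)$, with probability $1-o(1)$ all pairs satisfy $\|p_a\|^2=(1+o(1))d$ and $p_a^\top p_b=o(d)$. For such pairs, $(u^\top p_a-t,\ u^\top p_b-t)$ converges in distribution to two independent standard Gaussians. Hence $\mathbb E[q_{ab}\mid p_a,p_b]=\frac12+o(1)$, uniformly over these pairs.

Given $p_a$ and $p_b$, the quantity $q_{ab}$ is a $[0,1]$-valued U-statistic of order $d$ in at least $L-2$ independent points. By Hoeffding (1963), it exceeds its mean by $\tau$ with probability at most $\exp(-2\lfloor(L-2)/d\rfloor\tau^2)$. Let $\tau\to0$ slowly enough to permit a union bound over the $e^{o(d)}$ pairs. With probability $1-o(1)$ over the points, every pair of rows then agrees in a random column with probability at most $\frac12+o(1)$. Hoeffding's inequality over the $m\ge d$ independent columns, with the same union bound, completes the proof. ∎
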